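# THE CLASSES OF LANGUAGES THAT BAYES' RULE CAN IDENTIFY FROM TEXT PRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Grammatical inference from positive examples has been studied under two views of the data. In the first, the examples form a *text*, an arbitrary listing of the language, and the learner must succeed on every text [1]. In the second, they are drawn from a stochastic grammar and the learner applies Bayes' rule. The guarantees are then probabilistic, and they assume that the source is among the learner's hypotheses [4], [5]. A text satisfies no such assumption. Its frequencies may be chosen to mislead, and they need not converge. We ask which classes Bayes' rule can nevertheless identify from *every* text.

The question is suggested by the work of Le Thanh Hai and Nguyen Quang Minh [3]. Following Wharton [2], they measure a language by the total weight of its strings. For suitable weights, they prove that an acceptable class is identifiable if no sequence of distinct languages in it converges "from underside". We shall see that, apart from ties, this is exactly the condition under which the simplest Bayesian learner succeeds.

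Earlier results give reason to doubt that Bayes' rule can do everything that other learners can. On a countable sample space most priors, in the sense of category, are inconsistent [8], and misspecification is a further cause of failure [9]. Juhl [11] showed that solvable inductive problems of a general type have Bayesian solutions, with no requirement that the hypotheses be independent sources. But he also showed that this fails for computable agents; see also [10], [12]. Angluin [7] showed that distribution-free identification from random examples is no more powerful than identification from text, which leaves open whether Bayes' rule attains that power.

We prove that it does, with a computable prior on countably many computable i.i.d. sources.

(A) An arbitrary class is behaviourally identifiable from text by an algorithm if and only if, for some such prior, the posterior probability of the true language tends to 1 on every text. The supports of the sources may lie outside the class.

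(B) An acceptable class (an indexed family of recursive languages) is identifiable in the limit if and only if this can be done with supports that are effectively given members of the class. The posterior error can then be made exponentially small in the sample size, once a finite set of strings, depending on the language, has appeared.

To our knowledge, neither equivalence was known.

Section 2 gives the definitions. Section 3 treats the learner based on weights and constructs an order that replaces the weights. Section 4 proves a concentration theorem for posteriors which holds on every sufficiently long sample. Section 5 derives (A), (B) and an analogue for language generation. It also shows that supports outside the class are sometimes necessary in (A), and infinitely many sources for one language in (B).

## 2. A MODEL FOR BAYESIAN IDENTIFICATION

Let $T$ be a finite alphabet. List $T^+$ as $x_1,x_2,\ldots$, by length and then alphabetically, and put $X_j=\{x_1,\ldots,x_j\}$. The languages to be identified are nonempty subsets of $T^+$. A finite sequence $\sigma$ of strings has length $|\sigma|$ and set of terms $c(\sigma)$. It is *over* $L$ if $c(\sigma)\subseteq L$.

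**Definition 2.1:** A *text* for $L$ is an infinite sequence whose set of terms is $L$. Statements made *along* a text refer to its initial segments $\sigma$.

**Definition 2.2:** An *inference algorithm* $A$ maps finite sequences to type 0 grammars. We write $A(\sigma)$ for the language generated, taken to be empty if $A$ does not halt. The algorithm identifies $L$ *behaviourally* [13] if, along every text for $L$, eventually $A(\sigma)=L$.

**Definition 2.3:** An *acceptable class* is a list $L_1,L_2,\ldots$ for which the relation $x\in L_i$ is decidable. It is *identifiable in the limit* if some algorithm, along every text for any member, converges to one index of that member.

We use Angluin's theorem [6]: an acceptable class is identifiable in the limit if and only if there are finite sets $Z_i\subseteq L_i$, recursively enumerable (r.e.) uniformly in $i$, such that $Z_i\subseteq L_j\subseteq L_i$ implies $L_j=L_i$.

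**Definition 2.4:** A *stochastic language* is a probability distribution $p$ on $T^+$. Its support is $L(p)$, and $p(y_1,\ldots,y_n)=p(y_1)\cdots p(y_n)$. A *Bayesian model* is a countable family of stochastic languages $p_h$, called hypotheses, with prior weights $\pi_h>0$ of finite sum. The posterior probability of a set $\mathcal H$ of hypotheses is

$$P(\mathcal H\mid\sigma)=\frac{\sum_{h\in\mathcal H}\pi_hp_h(\sigma)}{\sum_h\pi_hp_h(\sigma)}.$$

We write $P(L\mid\sigma)$ when $\mathcal H=\{h: L(p_h)=L\}$. The model *identifies* $L$ if $P(L\mid\sigma)\to1$ along every text for $L$.

**Definition 2.5:** A model is *computable* if $p_h(x)$, $\pi_h$ and $\sum_h\pi_h$ are uniformly computable reals. It is *proper* for an acceptable class if from $h$ one can compute an $i$ with $L(p_h)=L_i$.

In a computable model the denominator above is computable. We also need the locking argument of Blum and Blum [14].

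**Lemma 2.1:** Suppose a property of finite sequences eventually holds along every text for $L$. Then there is a *locking sequence*: a $\sigma$ over $L$ such that $\sigma\tau$ has the property for all $\tau$ over $L$.

**Proof:** Otherwise, alternately extend a sequence over $L$ so that the property fails, and append the next string of a fixed text for $L$. This gives a text along which the property fails infinitely often. ∎

## 3. A CLASS OF ORDERS ON LANGUAGES

**Definition 3.1** ([2], [3]): Fix positive rational *weights* $w(x)$ with sum 1. The *norm* of $L$ is $\|L\|=\sum_{x\in L}w(x)$. A sequence of languages $L'$ *converges* to $L$ if $\|L'\oplus L\|\to0$, where $\oplus$ is symmetric difference. We write $w_L$ for the function equal to $w$ on $L$ and to 0 elsewhere.

Assigning to $L$ the single hypothesis $w_L/\|L\|$ is a weighted form of the *size principle* [15].

**Theorem 3.1:** Let the hypotheses be $w_L/\|L\|$, for $L$ in a countable class, with any prior weights. The model identifies a member $L$ if and only if no sequence of members of norm less than $\|L\|$ converges to $L$.

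**Proof:** The posterior odds against $L$, after $n$ examples from $L$, are

$$\sum_{L'\ne L,\ L'\supseteq c(\sigma)}\frac{\pi_{L'}}{\pi_L}\left(\frac{\|L\|}{\|L'\|}\right)^n.$$

If such a sequence exists, every nonempty $\sigma$ over $L$ is also over a member of smaller norm. Repeating one of its strings sends the odds to infinity, so there is no locking sequence for the property $P(L\mid\sigma)>1/2$.

Suppose no such sequence exists. If $L'\supseteq L\cap X_j$ and $\|L'\|<\|L\|$, then $\|L'\oplus L\|\le2\|L-X_j\|$. Hence, for some $j$, every member containing $L\cap X_j$ has norm at least $\|L\|$. Once these strings have appeared, each term is at most $\pi_{L'}/\pi_L$. Each term also tends to 0, since $L'$ is either eventually excluded or a proper superset of $L$. Dominated convergence finishes the proof. ∎

The property of the norm that matters is that $L$ is least among the members containing a certain finite sample.

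**Definition 3.2:** A linear order $\prec$ on the indices of a list of distinct languages is an *evaluation order* if every $L_i$ has a finite subset $D_i$ which is contained in no $L_j$ with $j\prec i$.

Without effectiveness, similar orders occur in [16]. The construction below compares languages on finite sets of strings, as does Algorithm 5.1 of [3].

**Lemma 3.1:** An acceptable class which is identifiable in the limit has an effective sublist, containing each member once, with a decidable evaluation order.

**Proof:** The indices $i$ such that $L_i\ne L_k$ for all $k<i$ form an r.e. set. Enumerating it gives the sublist, which we again call $L_1,L_2,\ldots$. Let $Z_i$ be the corresponding sets of Angluin's theorem.

We insert the indices into the order one at a time. We also build finite sets $\emptyset=K_1\subseteq K_2\subseteq\cdots$ such that:

(1) if $i,k\le j$ and $k\prec i$, then $K_j$ contains a string of $L_i-L_k$.

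At step $j$, for each $k<j$, search simultaneously for a string of $L_j-L_k$ and a string of $Z_k-L_j$. One is found, since $L_j\ne L_k$. Add the strings found to $K_{j-1}$ to obtain $K_j$.

Call $k<j$ a *cover* of $j$ if $L_j\cap K_j\subseteq L_k$. If there is no cover, put $j$ at the top. Otherwise put $j$ immediately below its $\prec$-least cover $k(j)$. In that case the string found for $k(j)$ lies in $Z_{k(j)}-L_j$.

We check (1). An earlier index $k\prec j$ is not a cover, so $K_j$ meets $L_j-L_k$. For $i=k(j)$, we have just seen that $K_j$ meets $L_i-L_j$. For an earlier $i\succ k(j)$, the set $K_{j-1}$ contains a string of $L_i-L_{k(j)}$. This string is outside $L_j$, because $k(j)$ is a cover.

Put $D_i=Z_i\cup(L_i\cap K_i)$. We show by induction on $j$ that if $j\prec i$, then some string of $D_i\cap K_{\max\{i,j\}}$ is outside $L_j$. For $j<i$ this is (1). For $j>i$, the index $j$ was not put at the top, and $k(j)\preceq i$. If $k(j)=i$, take the string found in $Z_i-L_j$. Otherwise, induction gives a string of $D_i\cap K_j$ outside $L_{k(j)}$, and hence outside $L_j$. ∎

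## 4. THE CONVERGENCE OF THE POSTERIOR CORRESPONDING TO AN ENUMERATION SCHEME

**Definition 4.1:** An *enumeration scheme* computes, from a nonempty finite set $S$ and an integer $t\ge1$, finite sets

$$S=W_t\subseteq W_{t+1}\subseteq\cdots.$$

At *stage* $s$, which leads from $W_s$ to $W_{s+1}$, at most one string is added, and it belongs to $X_s$. The union of the sets is $W(S,t)$.

We construct a model whose posterior concentrates on enumerations that pass exactly through the observed sample at a late stage. Put

$$M_0=4,\qquad M_{s+1}=2^{M_s},\qquad \varepsilon_s=1/M_s,\qquad \mu(S)=\prod_{x_i\in S}2^{-i}.$$

Note that $M_s\ge2^{s+2}$ and $\sum_S\mu(S)<e$.

**Definition 4.2:** The *model of a scheme* is defined as follows. Consider only pairs $(S,t)$ with $|S|\le\log_2M_{t-1}$. For each such pair put

$$r(x)=\begin{cases}\varepsilon_{t-1}&\text{if }x\in S,\\ \varepsilon_s&\text{if }x\text{ is added at stage }s,\\ 0&\text{otherwise,}\end{cases}\qquad \rho=\sum_xr(x)<1.$$

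Let $\Delta$ be the simplex of distributions on $S$, with Lebesgue measure in any $|S|-1$ coordinates (unit mass if $|S|=1$). For $u\in\Delta$ put

$$p_u=r+(1-\rho)u.$$

This stochastic language has support $W(S,t)$.

Divide $\Delta$ effectively into finitely many simplices with rational vertices, on each of which every coordinate varies by at most $\varepsilon_{t-1}\varepsilon_t$. Each cell $B$ gives one hypothesis: $p_u$, where $u$ is the barycentre of $B$, with prior weight

$$2^{-t}\mu(S)(1-\rho)^{|S|-1}\operatorname{vol}(B).$$

This model is computable. Running the scheme approximates $r(x)$ and $\rho$ with known error, and the total weight of a pair is at most $2^{-t}\mu(S)$.

For the rest of this section fix $\sigma$, of length $n$, in which $x$ occurs $n_x$ times. Put $C=c(\sigma)$. We take $n$ larger than an absolute constant. Let $m=m(n)$ be the least integer with $M_m>\sqrt n$. Then $m(n)\to\infty$, $2^{m+1}\le\sqrt n$, and

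$$\varepsilon_s\ge1/\sqrt n\quad(s<m),\qquad \varepsilon_s<2^{-\sqrt n}\quad(s>m).$$

For a pair $(S,t)$ put

$$J=(1-\rho)^{|S|-1}\int_\Delta p_u(\sigma)\,du.$$

Let $J^*$ be the same expression with the integrand replaced, on each cell, by its value at the barycentre. The posterior probability of the pair is proportional to $2^{-t}\mu(S)J^*$.

**Lemma 4.1:** Let $N=n+|S|-1$. Make $N$ independent trials, each yielding $x$ with probability $r(x)$ and nothing with probability $1-\rho$. Let $Q$ be the probability that each $x\in S$ occurs at most $n_x$ times and each $x\notin S$ exactly $n_x$ times. Then

$$J=\frac{\prod_xn_x!}{N!}\,Q.$$

**Proof:** Expand $\prod_x(r(x)+(1-\rho)u(x))^{n_x}$, choosing the summand $r(x)$ exactly $k_x$ times. Necessarily $k_x=n_x$ for $x\notin S$. With $k=\sum_xk_x$, Dirichlet's integral gives

$$\int_\Delta\prod_{x\in S}u(x)^{n_x-k_x}\,du=\frac{\prod_{x\in S}(n_x-k_x)!}{(N-k)!}.$$

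The corresponding term of $J$ is therefore

$$\prod_xn_x!\cdot\frac{(1-\rho)^{N-k}}{(N-k)!}\prod_x\frac{r(x)^{k_x}}{k_x!}.$$

This is $\prod_xn_x!/N!$ times the probability of the counts $(k_x)$. ∎

**Lemma 4.2:** If $t>m$, then $J/2\le J^*\le2J$. For every $t$, we have $J^*\le4n^{\log_2n}J$.

**Proof:** For $u,u'$ in one cell, $p_u\le(1+\varepsilon_t)p_{u'}$, because the two agree outside $S$ and are at least $\varepsilon_{t-1}$ on $S$. If $t>m$, then $(1+\varepsilon_t)^n\le2$.

Let $t\le m$, so that $|S|\le\log_2n$. Let $u_0$ maximize $p_u(\sigma)$. On the set $(1-1/n)u_0+\Delta/n$ we have $p_u(\sigma)\ge(1-1/n)^np_{u_0}(\sigma)\ge p_{u_0}(\sigma)/4$. This set occupies the fraction $n^{1-|S|}$ of $\Delta$. ∎

**Theorem 4.1:** There is an absolute constant $n_0$ with the following property. In the model of any scheme, given any $\sigma$ of length $n\ge n_0$, the pairs $(S,t)$ for which

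$$W_s=c(\sigma)\quad\text{for some }s\ge\max\{t,m(n)\}$$

have posterior probability at least $1-160/n$.

**Proof:** Put $U=S-C$, $R=C-S$ and $N_0=n+|C|-1\le2n$. Multiply $2^{-t}\mu(S)J$ and $2^{-t}\mu(S)J^*$ by the factor $N_0!/(\mu(C)\prod_xn_x!)$, which is the same for all pairs. Call the results $V$ and $V^*$. Since $N=N_0-|R|+|U|$ and $N_0-|R|\ge n-1$, Lemma 4.1 gives

$$V=2^{-t}\frac{\mu(U)}{\mu(R)}\frac{N_0!}{N!}\,Q\ \le\ 2^{-t}\mu(U)\,n^{-|U|}\,Q\prod_{x_i\in R}(2^{i+1}n).\tag{2}$$

The pair $(C,m+3)$ belongs to the model, since $\log_2M_{m+2}=M_{m+1}\ge n$. For this pair $\rho\le(n+1)2^{-\sqrt n}$, so $Q\ge(1-\rho)^{N_0}\ge1/2$. By Lemma 4.2,

$$V^*(C,m+3)\ge2^{-m-5}.\tag{3}$$

Let $R'$ consist of the strings of $R$ which are not added at a stage $s\le m$. Then $R-R'\subseteq X_m$. Summed over all possible sets $R-R'$, their contribution to the product in (2) is at most

$$G=\prod_{i\le m}(1+2^{i+1}n)=\exp(O(\log^2n)).$$

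A pair is determined by $t$, $U$, $R-R'$ and $R'$. We bound the total weight of three kinds of pairs.

*(a) Pairs with $R'\ne\emptyset$.* Every string of $R'$ must occur in some trial, so $Q\le\prod_{x\in R'}Nr(x)$. We may suppose that each $x_i\in R'$ is added at some stage $s$, for otherwise $Q=0$. Then $s\ge\max\{i,t,m+1\}$. With $Y=M_{s-1}$ we have

$$n<Y^2,\qquad N\le2Y^2,\qquad 2^i\le Y,\qquad r(x_i)=2^{-Y}.$$

Hence

$$2^{i+1}n\cdot Nr(x_i)\le2^{-i}\cdot4Y^62^{-Y}\le2^{-i}\,2^{-\sqrt n/2}.$$

Summing (2) over $t$, $U$, $R-R'$ and nonempty $R'$ gives at most $eG\,(\exp(2^{-\sqrt n/2})-1)$.

*(b) Pairs with $R'=\emptyset$ and $r(y)\ge1/\sqrt n$ for some $y\notin C$.* No trial may yield $y$, and $N\ge n$. Thus $Q\le e^{-\sqrt n}$, and the sum of (2) is at most $eG\,e^{-\sqrt n}$.

By Lemma 4.2, the values $V^*$ in (a) and (b) add up to at most $2^{-m}/n$ when $n$ is large.

*(c) The remaining pairs with $U\ne\emptyset$.* A string $y\in U$ has $r(y)=\varepsilon_{t-1}<1/\sqrt n$, so $t>m$. No string is then added at a stage $s\le m$, so $R=R'=\emptyset$. By (2) and Lemma 4.2, the values $V^*$ add up to at most

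$$2\sum_{t>m}2^{-t}\sum_{U\ne\emptyset}\mu(U)n^{-|U|}\le2\cdot2^{-m}(e^{1/n}-1)\le4\cdot2^{-m}/n.$$

Comparing with (3), the three kinds together have posterior probability at most $160/n$.

For any other pair, $S\subseteq C$ and $R'=\emptyset$. If $t>m$, then $W_t=S=C$. If $t\le m$, every string added before stage $m$ has $r\ge1/\sqrt n$ and so belongs to $C$. Thus $W_m\subseteq C\subseteq W_{m+1}$. The outer sets differ by at most one string, so one of them equals $C$. ∎

## 5. THE BAYESIAN IDENTIFICATION FROM TEXT PRESENTATIONS

We begin with a known normal form for behavioural identification [17], [18], and include its proof.

**Lemma 5.1:** From an inference algorithm $A$ one obtains uniformly r.e. languages $H(F,j)$, for finite sets $F$ and integers $j\ge1$, with the following property. If $A$ identifies $L$ behaviourally, there is $j_0$ such that $H(F,j)=L$ whenever $j\ge j_0$ and $L\cap X_{j_0}\subseteq F\subseteq L$.

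**Proof:** Order the finite sequences effectively in type $\omega$. Let $\sigma,\sigma',\tau$ range over the sequences over $F$ of length at most $j$, and put

$$H(F,j)=\bigcup_\sigma\Big(\bigcap_\tau A(\sigma\tau)\ \cap\bigcap_{\sigma'<\sigma}\bigcup_\tau A(\sigma'\tau)\Big).$$

Let $\sigma_0$ be the least locking sequence for the property $A(\sigma)=L$. For each $\sigma<\sigma_0$ over $L$, choose $\tau_\sigma$ over $L$ with $A(\sigma\tau_\sigma)=L$. Take $j_0$ so that $\sigma_0$ and all the $\tau_\sigma$ are over $X_{j_0}$ and have length at most $j_0$.

A term with $\sigma<\sigma_0$ is contained in $A(\sigma\tau_\sigma)=L$. A term with $\sigma>\sigma_0$ is contained in $\bigcup_\tau A(\sigma_0\tau)=L$. The term of $\sigma_0$ equals $L$. ∎

**Algorithm 5.1:** Let $\kappa(s)$ be one more than the exponent of 2 in $s$. Given $(S,t)$, put $W_t=S$. At stage $s\ge t$:

(i) Put $i=\kappa(s)$ and $j=\max\{i,t\}$.

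(ii) Add $x_i$ if it is not in $W_s$ and appears within $s$ steps of the enumeration of $H(W_s\cap X_j,j)$.

Since $\kappa(s)\le s$, this is an enumeration scheme, and it considers every string infinitely often. Feeding a learner its own conjectures is an idea familiar from work on prudence [19]. Here it is essential that the decision about $x_i$ uses only $W_s\cap X_j$.

**Theorem 5.1:** For any class of languages, the following are equivalent.

(i) Some inference algorithm identifies every member behaviourally.

(ii) Some computable Bayesian model, whose supports need not belong to the class, identifies every member.

When (i) holds, the model can be chosen so that every member $L$ has a finite subset $D$ and a number $n_L$ with

$$P(L\mid\sigma)\ge1-160/|\sigma|\quad\text{whenever }D\subseteq c(\sigma)\subseteq L\text{ and }|\sigma|\ge n_L.$$

**Proof:** Assume (ii). On input $\sigma$, output a grammar for the set of all $x$ such that

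$$\sum_{h:\ p_h(x)>0}\pi_hp_h(\sigma)>\frac12\sum_h\pi_hp_h(\sigma).$$

This condition is r.e., uniformly in $\sigma$. The set equals $L$ whenever $P(L\mid\sigma)>1/2$. Thus (i) holds.

Assume (i), and take the model of the scheme in Algorithm 5.1. Fix a member $L$, take $j_0$ from Lemma 5.1, and put $D=L\cap X_{j_0}$.

If $t<j_0$, every decision about a string of $X_{j_0}$ depends only on $s$, $t$ and $W_s\cap X_{j_0}$. The increasing sequence of sets $W_s\cap X_{j_0}$ is therefore determined by $t$ and $S\cap X_{j_0}$. There are only finitely many such sequences. Hence there is $m_0$ such that, for every pair with $t<j_0$, no string of $X_{j_0}$ is added at a stage $s\ge m_0$.

We claim that for every pair $(S,t)$:

(4) if $s\ge\max\{t,m_0\}$ and $D\subseteq W_s\subseteq L$, then $W(S,t)=L$.

Suppose $x_i$ is added at a stage $s'\ge s$. Either $t\ge j_0$, or $i>j_0$ by the choice of $m_0$. In both cases $j=\max\{i,t\}\ge j_0$. By induction $D\subseteq W_{s'}\cap X_j\subseteq L$, so $x_i\in H(W_{s'}\cap X_j,j)=L$. Thus $W(S,t)\subseteq L$.

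Conversely, let $x_i\in L-D$, so that $j=\max\{i,t\}>j_0$. The set $W_{s'}\cap X_j$ is eventually a constant $F$, and $x_i\in L=H(F,j)$. Since $x_i$ is considered infinitely often, it belongs to $W(S,t)$. This proves (4).

Choose $n_L\ge n_0$ with $m(n_L)\ge m_0$. Theorem 4.1 and (4) give the stated bound, and the bound implies (ii). ∎

The same method applies to *generation in the limit* [20]. There an algorithm, along every text for an infinite language $L$, must eventually output only strings of $L-c(\sigma)$.

**Corollary 5.1:** Suppose a total algorithm generates in the limit from every member of a class of infinite languages. Then there is a computable Bayesian model such that, along every text for any member $L$, the posterior probability that $L(p_h)$ is an infinite subset of $L$ tends to 1.

**Proof:** By [21, Theorem 3.1 and Corollary 3.2], there is a total computable function $g$ on finite sets with the following property. Every member $L$ has a finite subset $D$ such that $g(F)\in L-F$ for all finite $F$ with $D\subseteq F\subseteq L$.

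Use the scheme which adds $g(W_s)$ at stage $s$ if this string lies in $X_s-W_s$. If $D\subseteq W_s\subseteq L$, then $W(S,t)$ is an infinite subset of $L$. Apply Theorem 4.1. ∎

For acceptable classes we can keep all supports inside the class and obtain exponential convergence. Each hypothesis will be a multiple of some $w_L$ plus a finitely supported correction.

**Algorithm 5.2:** Let $L_1,L_2,\ldots$ be an acceptable list without repetitions, with a decidable evaluation order $\prec$. Let the weights $w$ be computable. We use the following notation:

- $\delta_k=1/(4k^2)$, so that $\sum_k\delta_k<1/2$;
- $[y]$ is the unit mass at $y$, and $z_j$ is the first string of $L_j$;
- $y(j,k)$ is the first string of $L_j-L_k$, for $k\prec j$;
- $E_i=L_i\cap X_l$, where $l$ is least with $\|T^+-X_l\|\le\delta_i/2$.

A *chain* is a finite nonempty sequence $f=(j_1\succ j_2\succ\cdots\succ j_q)$ with $E_{j_{v+1}}\subseteq L_{j_v}$ for all $v<q$. There is one hypothesis for each chain, with prior weight $\pi_f=\delta_{j_1}\cdots\delta_{j_q}$.

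For a chain ending in $j$, we construct a number $\lambda>0$, a function $u\ge0$ supported in $L_j$, and strings $y_k\in L_j-L_k$ for $k\prec j$, such that

$$p_f=u+\lambda w_{L_j},\qquad u\ge\sum_{k\prec j}\delta_k[y_k].\tag{5}$$

In both steps below, $\gamma$ is chosen to make the total mass equal to 1.

(i) For $f=(j)$, put

$$\lambda=\tfrac12,\qquad y_k=y(j,k),\qquad u=\sum_{k\prec j}\delta_k[y_k]+\gamma[z_j].$$

(ii) To extend a chain ending in $j$ by $i$, put $\theta=1+\delta_i/2$ and $I=\{k\prec i: y_k\notin L_i\}$. Let $y'_k=y(i,k)$ for $k\in I$, and $y'_k=y_k$ for the other $k\prec i$. Put

$$\lambda'=\theta\lambda,\qquad u'=\theta\,u|_{L_i}+\sum_{k\in I}\delta_k[y'_k]+\gamma[z_i].$$

We verify that $\gamma\ge0$. This is clear in (i). For (ii), note first that always $\lambda\le\frac12e^{1/4}<1$. Put $\beta=\sum_{k\in I}\delta_k$. By (5), applied to the indices in $I$ and to $i$ itself, $p_f$ has mass at least $\beta+\delta_i$ outside $L_i$. Since $E_i\subseteq L_j$,

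$$\alpha:=u(L_i)+\lambda\|L_i\|\le p_f(L_i)+\|L_i-L_j\|\le1-\beta-\delta_i/2.$$

Therefore $\gamma=1-\theta\alpha-\beta\ge0$. Property (5) is preserved, and the extended chain $fi$ satisfies

$$p_{fi}(x)\ge(1+\delta_i/2)\,p_f(x)\quad\text{for all }x\in L_i.\tag{6}$$

Being a chain is decidable, and all the series involved converge at known rates. The prior weights are dominated by the expansion of $\prod_k(1+\delta_k)$. So the model is computable and proper. Each $u$ has finite support, because $y(j,k)$ never comes after the last string of $D_j$.

**Theorem 5.2:** For an acceptable class, the following are equivalent.

(i) It is identifiable in the limit from text.

(ii) It has an effective sublist, containing each member once, with a decidable evaluation order.

(iii) Some proper computable Bayesian model identifies every member.

When (ii) holds, index the languages by the sublist. The model of Algorithm 5.2 then satisfies

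$$1-P(L_i\mid\sigma)\le4i^2\exp\Big(-\frac{|\sigma|}{9i^2}\Big)\quad\text{whenever }D_i\cup E_i\subseteq c(\sigma)\subseteq L_i.$$

**Proof:** Lemma 3.1 shows that (i) implies (ii).

Assume (ii), and let $\sigma$ be as stated, of length $n$. Let $f$ be a chain ending in $j\ne i$ with $p_f(\sigma)>0$. Then $D_i\cup E_i\subseteq L_j$. Hence $i\prec j$, and $fi$ is a chain. By (6),

$$\pi_fp_f(\sigma)\le\delta_i^{-1}(1+\delta_i/2)^{-n}\,\pi_{fi}\,p_{fi}(\sigma).$$

The map $f\mapsto fi$ is injective, and $L(p_{fi})=L_i$. Summing over $f$, and using $\ln(1+\delta_i/2)\ge1/(9i^2)$, gives the bound. This proves (iii).

Assume (iii). Given $\sigma$ of length $n$, compute for each $i\le n$, with error less than $1/6$, the posterior probability of

$$\{h: L(p_h)\cap X_n=L_i\cap X_n\}.$$

Output the least $i$ whose computed value exceeds $1/2$, or 1 if there is none. Along a text for a member $L$, eventually $P(L\mid\sigma)>2/3$, and every language listed before the first index of $L$ differs from $L$ on $X_n$. The output therefore converges to that index. ∎

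Once the displayed bound is below 1, the proof shows that every hypothesis maximizing $\pi_hp_h(\sigma)$ has support $L_i$. Thus the corresponding rule of minimum description length also finds the language on every text.

Finally, we show that two features of the constructions cannot be removed.

**Theorem 5.3:**

(i) There is an acceptable class of regular languages, identifiable in the limit, which is identified by no Bayesian model having only finitely many hypotheses for each language.

(ii) There is a class of two r.e. languages, behaviourally identifiable by an algorithm, which is identified by no computable Bayesian model whose supports all belong to the class.

**Proof:** (i) Take $a^+$ together with the languages

$$B_n=\{a,\ldots,a^n\}\cup b^+,\qquad C_{n,k,m}=\{a,\ldots,a^n,a^m\}\cup(b^+-\{b^k\}),$$

where $n,k\ge1$ and $m\ge n+2$. Angluin's condition holds: use the empty set for $a^+$, and $L\cap a^+$ for each other member $L$.

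Suppose a model as described identifies the class. Make the following choices in order.

- Take a locking sequence $\sigma$ for the property $P(a^+\mid\cdot)>1/2$, and $n$ such that $\sigma$ is over $\{a,\ldots,a^n\}$.
- Take a locking sequence $\sigma'$ for $P(B_n\mid\cdot)>1/2$, and $k$ such that $b^k\notin c(\sigma')$.
- Let $\eta>0$ be the least value of $p_h(b^k)$ among hypotheses with support $B_n$.
- Take $m\ge n+2$ such that $p_h(a^m)\le\eta/2$ for all hypotheses with support $a^+$.

Some hypothesis $q$ has support $C_{n,k,m}$, and then $q(\sigma),q(\sigma')>0$.

Append $l$ copies of $a^m$ to $\sigma$. The locking property gives $q(a^m)^l=O((\eta/2)^l)$. Hence $q(a^m)\le\eta/2$.

On the other hand, for every $\tau$ over $B_n$,

$$\pi_q\,q(\sigma'\tau)\le\sum_{h:\ L(p_h)=B_n}\pi_hp_h(\tau).$$

Sum this over all $\tau$ of length $l$ over $C_{n,k,m}-\{a^m\}=B_n-\{b^k\}$. We obtain $(1-q(a^m))^l=O((1-\eta)^l)$. Hence $q(a^m)\ge\eta$, a contradiction.

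(ii) Let $K$ be r.e. and not recursive, and fix $z\notin K$. The class $\{K,T^+\}$ is identified by conjecturing $K$ until $z$ appears.

Suppose a computable model with these two supports identifies the class. Let $\sigma$ be a locking sequence for $P(K\mid\cdot)>1/2$. Then $P(T^+\mid\sigma x)$ is less than $1/2$ for $x\in K$, and equals 1 for $x\notin K$. This quantity is the posterior probability of $\{h: p_h(z)>0\}$, so it can be effectively approximated from below. The complement of $K$ is therefore r.e., a contradiction. ∎

By Theorem 3.1, the class in (i) contains a sequence converging from underside for every choice of weights. So no choice of norm makes the sufficient condition of [3] necessary.

## 6. CONCLUSION

Computable Bayesian inference over i.i.d. sources has exactly the power of behavioural identification from text. For acceptable classes and proper models, it has exactly the power of identification in the limit. Independent sampling from any distribution with support $L$ almost surely produces a text for $L$. The same priors therefore recover the language under every such distribution, computable or not.

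The priors are built from the learner or from the class, and those of Section 4 use extremely small probabilities. We claim no efficiency for them, and the convergence obtained is to a language rather than to one stochastic grammar. It remains open to characterize the classes for which one freely chosen stochastic language per member suffices.

## REFERENCES

[1] Gold, E.M., Language identification in the limit. Information and Control 10 (1967), pp. 447-474.

[2] Wharton, R.M., Approximate language identification. Information and Control 26 (1974), pp. 236-255.

[3] Le Thanh Hai and Nguyen Quang Minh, The classes of languages can be identified in the limit from text presentations. MTA SZTAKI Közlemények 37 (1987), pp. 97-116.

[4] Horning, J.J., A study of grammatical inference. Ph.D. thesis, Stanford University, 1969.

[5] Chater, N. and Vitányi, P., 'Ideal learning' of natural language: positive results about learning from positive evidence. Journal of Mathematical Psychology 51 (2007), pp. 135-163.

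[6] Angluin, D., Inductive inference of formal languages from positive data. Information and Control 45 (1980), pp. 117-135.

[7] Angluin, D., Identifying languages from stochastic examples. Technical Report, Yale University, 1988.

[8] Freedman, D.A., On the asymptotic behavior of Bayes estimates in the discrete case II. Annals of Mathematical Statistics 36 (1965), pp. 454-456.

[9] Grünwald, P. and Langford, J., Suboptimal behavior of Bayes and MDL in classification under misspecification. Machine Learning 66 (2007), pp. 119-149.

[10] Osherson, D., Stob, M. and Weinstein, S., Mechanical learners pay a price for Bayesianism. Journal of Symbolic Logic 53 (1988), pp. 1245-1251.

[11] Juhl, C., Bayesianism and reliable scientific inquiry. Philosophy of Science 60 (1993), pp. 302-319.

[12] Belot, G., Mechanical turkeys. Preprint, PhilSci Archive 24294, 2024.

[13] Case, J. and Lynes, C., Machine inductive inference and language identification. Proc. ICALP, 1982.

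[14] Blum, L. and Blum, M., Toward a mathematical theory of inductive inference. Information and Control 28 (1975), pp. 125-155.

[15] Tenenbaum, J.B. and Griffiths, T.L., Generalization, similarity, and Bayesian inference. Behavioral and Brain Sciences 24 (2001), pp. 629-640.

[16] Baltag, A., Gierasimczuk, N. and Smets, S., Truth-tracking by belief revision. Studia Logica 107 (2019), pp. 917-947.

[17] Carlucci, L., Case, J., Jain, S. and Stephan, F., Results on memory-limited U-shaped learning. Information and Computation 205 (2007), pp. 1551-1573.

[18] Kötzing, T., Schirneck, M. and Seidel, K., Normal forms in semantic language identification. Proc. ALT, 2017.

[19] Fulk, M., Prudence and other conditions on formal language learning. Information and Computation 85 (1990), pp. 1-11.

[20] Kleinberg, J. and Mullainathan, S., Language generation in the limit. Proc. NeurIPS, 2024.

[21] Li, X., Han, A., Jiang, J. and Gao, J., Characterizing language generation in the limit: finite witnesses and a separation-width hierarchy. arXiv:2609.10525, 2026.

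## Summary

A class of languages is behaviourally identifiable from text by an algorithm exactly when some computable prior on countably many computable i.i.d. sources makes the posterior probability of the true language tend to 1 on every text. The supports of the sources may have to lie outside the class. An acceptable class is identifiable in the limit exactly when the supports can be effectively given members of the class. Convergence can then be made exponential after a finite set of examples has appeared. Finitely many sources per language do not always suffice, even for regular languages.
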